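\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{question}{Question}
\newtheorem{openproblem}{Open problem}
\newcommand{\OPT}{\mathsf{OPT}}

\title{Serial Dictatorship is not the best deterministic\\ truthful mechanism for metric matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider $n$ agents and $n$ items in a hidden metric space. Each agent ranks the items by distance, and a mechanism must turn these rankings into a perfect matching of small total length. How well can a deterministic mechanism do if no agent may ever gain by lying?

Serial Dictatorship has distortion $2^n-1$, and Anari, Charikar and Ramakrishnan \cite{ACR23} asked whether any deterministic truthful mechanism does better. None of the mechanisms derived from Deferred Acceptance with fixed priorities does, and it was recently shown that no Pareto optimal one does \cite{CHH+26}. We give a deterministic, truthful, polynomial-time mechanism with distortion at most $12\cdot 13^{n/4}=O(1.9^n)$ in every metric space. So Serial Dictatorship is suboptimal by an exponential factor, and for deterministic truthful mechanisms, insisting on Pareto optimality makes the best distortion exponentially worse. Whether subexponential distortion is possible remains open.
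\end{abstract}

\section{Introduction}

Many assignment procedures ask their participants only for rankings. The \emph{metric distortion} framework measures what is lost by doing so. Agents and items are points of an unknown metric space, each agent lists the items from nearest to farthest, and a mechanism picks a perfect matching from these lists. Its \emph{distortion} is the worst-case ratio between the total length of that matching and the total length of the best one.

If incentives are ignored, rankings say a good deal about the metric. Anari, Charikar and Ramakrishnan \cite{ACR23} obtained distortion $O(n^2)$ deterministically, and sublinear bounds are now known \cite{CHH+26,HO26}. The situation is very different for \emph{truthful} mechanisms, under which no agent benefits from submitting a false list. The best deterministic guarantee has remained that of Serial Dictatorship (SD), in which the agents take their favorite available items in a fixed order. Its distortion is $2^n-1$ \cite{CFRF+16}, a bound that goes back to the analysis of the greedy online algorithm \cite{KP93}. This led to the following question.

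\begin{question}[{\cite[Section~8]{ACR23}}]\label{q:main}
Does every deterministic truthful mechanism have distortion at least that of Serial Dictatorship?
\end{question}

The evidence has pointed toward a positive answer. The lower bound $2^n-1$ holds for all \emph{serializable} mechanisms, which include Deferred Acceptance with any fixed priorities \cite{ACR23}. Charikar, Haqi, Hastings, Huang and Ramakrishnan \cite[Theorem~7]{CHH+26} proved that it also holds for every deterministic truthful mechanism that is Pareto optimal. Pareto optimality looks like a harmless assumption here, since a Pareto improvement never increases the cost of a matching.

\subsection{Our contributions and technical overview}

\paragraph*{A truthful mechanism that beats Serial Dictatorship.}
We show that the answer to Question~\ref{q:main} is no.

\begin{theorem}\label{thm:main}
There is a deterministic, truthful, polynomial-time matching mechanism whose distortion is at most $12\cdot 13^{n/4}=O(1.9^n)$.
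\end{theorem}

The mechanism sees only the rankings, always returns a perfect matching, and is truthful on all profiles of strict rankings. The metric is arbitrary. Since $2/13^{1/4}>1.05$, comparing with \cite[Theorem~7]{CHH+26} shows that Pareto optimality is not harmless after all.

\begin{corollary}
Among deterministic truthful mechanisms, requiring Pareto optimality increases the best achievable distortion by a factor of $\Omega(1.05^n)$.
\end{corollary}

\paragraph*{Leaving an item behind.}
Consider the standard bad instance for SD on the line, with ties broken toward the right. Agents $s,p,q,r,v$ sit at $1,2,4,8,16$, and items sit at $0,2,4,8,16$. Under SD, each of the first four agents takes the item of the next agent. The item at $0$ stays free, and its distance from the displaced agent doubles at every step. Our mechanism changes the outcome as follows.
\begin{center}
\begin{tabular}{l|ccccc}
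agent (position) & $s\ (1)$ & $p\ (2)$ & $q\ (4)$ & $r\ (8)$ & $v\ (16)$\\ \hline
item under SD & 2 & 4 & 8 & 16 & 0\\
item under our mechanism & 2 & \textbf{0} & 8 & 16 & \textbf{4}
\end{tabular}
\end{center}
After reading the lists of $q$ and $r$, it withholds the item at $4$ from $p$. It does not give this item to $q$ or $r$, although both would like it, because they would then have a reason to fake such lists. The item is left for later agents. Now $v$ has a free item at distance $12$ rather than $16$, which limits how far she can move if the instance continues. These savings multiply over successive groups of four agents.

The difficulty is that $p$ must receive something else, and her fallback could be an item that $q$ or $r$ has just taken. We cannot call off the intervention when this happens, since $p$ would then misreport her fallback. Instead, we let $p$'s fallback decide which of $q$ and $r$ chooses first. The list of $s$ serves as a common reference that divides items into near and far ones. We arrange that whenever the mechanism intervenes, the two fallbacks that could collide are on opposite sides of this division.

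\paragraph*{Bounding the distortion.}
An instance can evade the intervention, for example by placing a decoy item near $q$. A group of four agents can then still increase the scale by a factor of $16$. But decoys are items, and there are only $n$ items. To make this precise, our analysis maintains clusters of agents and items, starting from the $n$ pairs of an optimal matching. We show that a round which reduces the number of clusters by $j$ increases a suitable potential by a factor of at most $13\cdot(5/4)^{j-4}$. The values of $j$ sum to less than $n$, so the factor is at most $13$ per round in the amortized sense.

\paragraph*{Limits of the approach.}
Our bound is still exponential, and we do not determine the optimal truthful distortion. In Section~\ref{sec:limits} we show that a truthful mechanism that processes fixed groups of bounded size, one after another, must have exponential distortion. We also record why any improvement on SD must be \emph{bossy}: some agent must be able to change the matching without changing her own item.

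\subsection{Related work}

Truthful metric matching was introduced by Caragiannis, Filos-Ratsikas, Frederiksen, Hansen and Tan \cite{CFRF+16}, who proved that Random Serial Dictatorship has distortion at most $n$. Determining the best truthful distortion is part of \cite[Open problem~2]{AFSV21}. The bound for Random Serial Dictatorship is tight up to a factor of $O(\sqrt{\log n})$, and every truthful-in-expectation mechanism has distortion $2^{\Omega(\sqrt{\log n})}$ \cite{CHH+26}.

Without truthfulness, there is a lower bound of $\Omega(\log n)$ \cite{ACR23} and a randomized upper bound of $O(n^{\log_4 3})$ \cite{CHH+26}. The latter can be derandomized with polylogarithmic loss using thin matchings \cite{HO26}. On the line, the optimal deterministic distortion is $3$ \cite{FGL+25}.

The notion of bossiness is due to Satterthwaite and Sonnenschein \cite{SS81}. Truthful mechanisms that are non-bossy and Pareto optimal are very rigid: Bade \cite{Bad20} showed that each of them becomes Random Serial Dictatorship when the agents' roles are assigned at random. The existence of truthful mechanisms that are not serializable was reported in \cite{ACR23}, without a distortion guarantee.

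Our analysis borrows two ideas. Updating a matching of the remaining agents after each greedy choice comes from the analysis of serial dictatorships in \cite{CFRF+16}. Merging clusters while tracking their widths is the idea behind RepMatch \cite{ACR23} and the balanced partitions of \cite{CHH+26}. Here the clusters depend on the hidden metric and appear only in the proof.

\section{Preliminaries}

\paragraph{Instances and distortion.}
There is a set $A$ of $n$ agents and a set $B$ of $n$ items. Each agent submits a strict ranking of $B$. A metric $d$ on $A\cup B$, in which distinct points may be at distance $0$, is \emph{consistent} with the rankings if $d(a,b)\le d(a,b')$ whenever $a$ ranks $b$ above $b'$. The cost of a perfect matching is the sum of the distances between matched pairs, and $\OPT$ is the minimum cost. A mechanism has distortion at most $c$ if its matching costs at most $c\cdot\OPT$ for all rankings and all consistent metrics. All mechanisms below are deterministic.

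\paragraph{Incentives.}
A mechanism is \emph{truthful} if no agent can obtain an item she strictly prefers by changing her list, whatever the others submit. It is enough that each agent receives her favorite item from a \emph{menu} that does not depend on her own list. A mechanism is \emph{non-bossy} if any change to one agent's list that preserves her item preserves the entire matching. It is \emph{Pareto optimal} if its output can never be changed so that some agent is better off and none is worse off.

\section{A truthful mechanism}\label{sec:mech}

\begin{center}
\fbox{\parbox{0.93\textwidth}{
\textbf{Algorithm 1} \textsc{StepAside}

\medskip
While at least four agents are unmatched, let $s,p,q,r$ be the next four in a fixed order, and run the following \emph{round}.
\begin{enumerate}
\item Agent $s$ receives her favorite available item. Let $F$ be the set of items available after this. For a pair $T\subseteq F$, call an item of $F\setminus T$ \emph{near for $T$} if $s$ ranks it above both items of $T$, and \emph{far for $T$} otherwise.
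\item Let $x$ be $p$'s favorite item in $F$. If $q$ and $r$ have different favorites in $F\setminus\{x\}$, they receive them.

Otherwise, let $y$ be their common favorite, and let $z$ be $p$'s favorite in $F\setminus\{x,y\}$. The \emph{winner} is $q$ if $z$ is near for $\{x,y\}$, and is $r$ otherwise. The winner receives $y$, and the other agent receives her favorite in $F\setminus\{x,y\}$.
\item Call a pair $T\subseteq F$ \emph{blocked} if all of the following hold:
\begin{itemize}
\item $T$ is the set of the two favorite items in $F$ of both $q$ and $r$;
\item the third favorite of $q$ in $F$ is near for $T$;
\item the third favorite of $r$ in $F$ is far for $T$.
\end{itemize}
If a pair $T$ is blocked, $p$ receives her favorite in $F\setminus T$. Otherwise she receives $x$.
\end{enumerate}
The remaining agents, at most three, take their favorite available items in order.
}}
\end{center}

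Note that $|F|\ge3$ in every round and that at most one pair is blocked. The mechanism clearly runs in polynomial time. We call a round \emph{ordinary} if $p$ receives $x$, and \emph{exceptional} otherwise.

\begin{lemma}\label{lem:truthful}
\textsc{StepAside} outputs a perfect matching and is truthful.
\end{lemma}

\begin{proof}
In an ordinary round, the four assigned items are distinct by construction. In an exceptional round, $x$ belongs to a blocked pair $T$. The other item of $T$ is then the common favorite $y$ of $q$ and $r$ in $F\setminus\{x\}$. So $p$ receives $z$, the winner receives $y$, and the loser receives her third favorite in $F$. If $z$ is near for $T$, the loser is $r$, whose item is far. If $z$ is far for $T$, the loser is $q$, whose item is near. In both cases the assigned items are distinct.

For truthfulness, consider an agent in some round. Her list has no effect on earlier rounds, and later rounds do not change her item. The menu of $s$ is the set of available items. The menu of $p$ is $F\setminus T$ if a pair $T$ is blocked and $F$ otherwise, and blocking does not depend on $p$'s list.

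For $q$, let $y$ be $r$'s favorite in $F\setminus\{x\}$. The lists of $s$ and $p$ determine who would win a contest for $y$. If $q$ would win, she receives her favorite in $F\setminus\{x\}$. Otherwise she receives her favorite in $F\setminus\{x,y\}$. Her menu therefore does not depend on her list. The argument for $r$ is symmetric. The final agents choose from the available items.
\end{proof}

\section{Distortion upper bound}\label{sec:upper}

Fix the rankings and a consistent metric. At any time, a \emph{clustering} consists of the following.
\begin{itemize}
\item A partition of all of $A\cup B$, matched or not, into \emph{clusters}.
\item A perfect matching between the unmatched agents and the available items, with each pair inside a cluster. We call the two members of such a pair \emph{partners}.
\item For each cluster $C$, numbers $0\le\rho(C)\le\Delta(C)$ such that partners in $C$ are within distance $\rho(C)$, and any two points of $C$ are within distance $\Delta(C)$.
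\end{itemize}
We write
\[
R=\sum_C\rho(C),\qquad D=\sum_C\Delta(C),\qquad \Psi=\max\{R,\tfrac45D\},
\]
and call $\Psi$ the \emph{weight}. Since $R\le D$, the weight is at most $D$. Let $f(j)=13\cdot(5/4)^{j-4}$, so that
\[
f(0)=5.3248,\quad f(1)=6.656,\quad f(2)=8.32,\quad f(3)=10.4,\quad f(4)=13,\quad f(5)=16.25 .
\]

\begin{lemma}\label{lem:round}
Suppose there is a clustering of weight $\Psi$ at the start of a round. Then for some $j\ge0$, there is a clustering at the end of the round that has $j$ fewer clusters and weight at most $f(j)\Psi$, and in which each agent of the round shares a cluster with the item she received.
\end{lemma}

We first describe how to update a clustering. We then prove the lemma for the two kinds of round, and finally deduce Theorem~\ref{thm:main}.

\subsection{Updating a clustering}

\paragraph{Linking and resetting.}
To \emph{link} two points $u,v$ in different clusters, we merge these clusters, and let the new value of $\Delta$ be $d(u,v)$ plus the two old values. Linking points of the same cluster does nothing. If every cluster has as many unmatched agents as available items, we can \emph{reset}: we choose partners arbitrarily within clusters and put $\rho=\Delta$. This gives a clustering of weight $D$.

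\paragraph{Greedy steps.}
Suppose an agent $u$ in cluster $C$ takes her favorite available item $e$. Her partner is available, so $d(u,e)\le\rho(C)$. If $e$ is the partner of another agent, that agent is \emph{displaced} and inherits $u$'s partner.
\begin{itemize}
\item If $e\in C$, the step is \emph{internal}. We raise $\rho(C)$ to $\Delta(C)$.
\item Otherwise the step is \emph{external}. The cluster $C$ \emph{absorbs} every other cluster that has a point within distance $\rho(C)$ of $u$. This includes the cluster of $e$. Let $\delta=d(u,e)$ if exactly one cluster is absorbed, and $\delta=\rho(C)$ otherwise. The merged cluster gets the values $\delta+\sum\rho$ and $\delta+\sum\Delta$, where the sums are over $C$ and the absorbed clusters.
\end{itemize}
The values after an external step are valid. If $C'$ is the cluster of $e$, the displaced agent is within $\rho(C')+d(u,e)+\rho(C)$ of her new partner, and $d(u,e)\le\delta$. Every absorbed cluster has a point within $\delta$ of $u$. So a point of $C$ and a point of an absorbed cluster $C'$ are within $\Delta(C)+\delta+\Delta(C')$. Points of two absorbed clusters $C',C''$ are within $\Delta(C')+2\delta+\Delta(C'')$, and $\delta\le\Delta(C)$.

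An internal step leaves $D$ unchanged. An external step removes at least one cluster and adds the same amount $\delta\le R\le D$ to both $R$ and $D$. Hence, if we start with weight $\Psi$ and make four greedy steps, of which $k$ are external, then afterward
\begin{align}
D&\le \tfrac54\cdot2^k\,\Psi\le f(k)\Psi &&\text{if }k\le3,\label{eq:few}\\
D&\le \left(\tfrac54+1+2+4+8\right)\Psi=\tfrac54\cdot13\,\Psi=f(5)\Psi &&\text{if }k=4.\label{eq:four}
\end{align}

\paragraph{The greedy sequence of a round.}
Let $u_1=s$ and $u_2=p$. If $q$ and $r$ compete for an item, let $u_3$ be the winner and $u_4$ the loser. Otherwise let $u_3=q$ and $u_4=r$. Let $e_1,\dots,e_4$ be the items these agents would take in four successive greedy steps, so that $e_2=x$. In an ordinary round each $u_i$ receives $e_i$. An exceptional round differs only in that $p$ receives $z$ in place of $x$.

In the next two subsections, $\Psi$ is the weight at the start of the round, $k$ is the number of external steps in the greedy sequence, $R_i$ is the value of $R$ after $i$ of its steps, and $j$ is the number of clusters lost.

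\subsection{Ordinary rounds}

Apply the four greedy steps. By \eqref{eq:few} and \eqref{eq:four}, Lemma~\ref{lem:round} holds if $k\le3$ or $j\ge5$. So assume that $k=j=4$, which means that each step absorbs exactly one cluster. By \eqref{eq:four} we have $\frac45D\le13\Psi$, and we only need to bound $R$. We may thus assume that $R_4>13\Psi$. We will show that the round then resembles the example in the introduction, and use this to lower one value of $\rho$.

Let $c_i=d(u_i,e_i)$. We have $R_i=R_{i-1}+c_i\le2R_{i-1}$. Therefore $R_{i-1}\le 8\cdot2^{i-4}\Psi$ and $R_i>13\cdot2^{i-4}\Psi$, which gives
\begin{equation}\label{eq:long}
c_i>5\cdot2^{i-4}\,\Psi\qquad(1\le i\le4).
\end{equation}

\paragraph{The steps form a chain.}
For $i\le3$, step $i$ displaces $u_{i+1}$. Otherwise she would still have the partner she had before step $i$, so that $c_{i+1}\le R_{i-1}\le4\cdot2^{i-3}\Psi$, contrary to \eqref{eq:long}.

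It follows that all four steps enlarge the same cluster. Let $C_0$ be the initial cluster of $s$, and let $C_i\ni e_i$ be the cluster absorbed in step $i$. These are five distinct clusters of the initial clustering. Write $\rho_i=\rho(C_i)$, so that $\sum_i\rho_i\le\Psi$. For $i\le3$, the agent $u_{i+1}$ is the initial partner of $e_i$. The initial partner $h\in C_0$ of $s$ is passed along the chain, and is the partner of each $u_i$ when her turn comes.

For $1\le i\le3$, \eqref{eq:long} gives $c_{i+1}>\frac54\Psi\ge\Delta(C_i)$. So $u_{i+1}$ prefers $e_i$ to $e_{i+1}$. Moreover, $e_i$ is the only item of $C_i$ that was available at the start of the round, since $u_{i+1}$ would have taken any other such item rather than $e_{i+1}$.

\paragraph{Agents $q$ and $r$ have the same two favorites.}
Put $y=e_3$ and $T=\{x,y\}$. Agent $u_3$ prefers $x$ to $y$, which is her favorite in $F\setminus\{x\}$. So $T$ is the set of her two favorites in $F$. Agent $u_4$ prefers $y$ to $e_4$, which is her favorite in $F\setminus T$. She also prefers $x$ to $e_4$, because
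\[
d(u_4,x)\le\rho_3+c_3+\rho_2\le5\Psi<c_4 .
\]
So $T$ is the set of her two favorites in $F$ as well, and her third favorite is $e_4$. In particular, $q$ and $r$ compete for $y$, and $u_3$ wins.

Let $z$ and $t$ be the favorites of $p$ and $u_3$ in $F\setminus T$. At her turn, each of these agents has the partner $h\in F\setminus T$, and her favorite in $F\setminus T$ is no farther from her than $h$. By the absorption rule, that favorite lies in her cluster after her step. Hence $z,t\in C_0\cup\dots\cup C_3$. Neither is one of $e_1,e_2,e_3$, so both lie in $C_0$. Thus
\begin{equation}\label{eq:near}
d(s,z),\ d(s,t)\le\Delta(C_0)\le\tfrac54\Psi .
\end{equation}

\paragraph{The chain ends close to $s$.}
Let $\ell_i=d(s,e_i)$. For $1\le i\le3$ we have $c_{i+1}\le d(u_{i+1},h)\le\rho_i+\ell_i+\rho_0$, and so
\[
\ell_{i+1}\le\ell_i+\rho_i+c_{i+1}\le2\ell_i+2\Psi .
\]
Since $\ell_1\le\Psi$, this gives $\ell_2\le4\Psi$.

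Suppose that $\ell_4>12\Psi$. The same inequality gives $\ell_3>5\Psi$ and $\ell_2>\frac32\Psi$. By \eqref{eq:near}, both $z$ and $t$ are near for $T$. As $z$ is near, the winner $u_3$ is $q$, and her third favorite $t$ is near. The third favorite $e_4$ of $r$ is far, because $\ell_4>\ell_2$. So $T$ is blocked, contradicting the assumption that the round is ordinary.

Hence $\ell_4\le12\Psi$. The only pair of partners at the end of the round that was not present at its start consists of $h$ and the initial partner of $e_4$. Its length is at most $\rho_0+\ell_4+\rho_4$. We can therefore lower the value of $\rho$ on the merged cluster to $12\Psi+\sum_{i=0}^4\rho_i$. Now $R\le13\Psi$, and the weight is at most $f(4)\Psi$, as required.

\subsection{Exceptional rounds}

Here $T=\{x,y\}$ is blocked, $p$ receives $z$, $u_3$ receives $y$, and $u_4$ receives $e_4$. Apply the greedy step of $s$. Whether it is internal or external, $R_1\le2\Psi$. We distinguish two cases according to the partners at this moment.

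\paragraph{Case 1: some $a\in\{q,r\}$ has a partner $h\notin T$.}
Let $L=2\Psi$ if the step of $s$ was external, and $L=\frac54\Psi$ if it was internal. In both cases the current values satisfy $R\le L$ and $D\le\frac98L$.

We have $d(a,h)\le L$. Since $a$ prefers both items of $T$ to $h$, both are within $2d(a,h)$ of $h$. Let $a'$ be another of the agents $p,q,r$. If she is in the cluster $C$ of $a$, then $d(a',h)\le D\le2L$. If she is in another cluster $C'$, we use that her favorite available item lies in $T$ to get
\[
d(a',h)\le\rho(C')+2\rho(C)\le2L .
\]
Each of $p,q,r$ receives either $h$ or an item she prefers to $h$. So their three costs are at most $L$, $2L$ and $2L$, in some order.

Link each of the three agents to her item. Every cluster then has as many unmatched agents as available items, and we reset. If $i$ of the three links merge clusters, the weight is at most $(\frac98+\min\{2i,5\})L$.

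If the step of $s$ was external, then $j\ge i+1$. For $i=0,1,2,3$, the bound is $2.25\Psi$, $6.25\Psi$, $10.25\Psi$, $12.25\Psi$, which in each case is at most $f(i+1)\Psi$. If the step was internal, then $j=i$ and these bounds are multiplied by $\frac58$. This suffices because $f(i)=\frac45f(i+1)$.

\paragraph{Case 2: the partners of $q$ and $r$ are the two items of $T$.}
Then the partner $h$ of $p$ is not in $T$, so
\begin{equation}\label{eq:fallback}
d(p,x)\le d(p,z)\le d(p,h)\le2\Psi .
\end{equation}
Apply the other three steps of the greedy sequence, as if $p$ took $x$, and then link $p$ to $z$. The points $p,x,z$ now share a cluster. So every cluster remains balanced when $p$ exchanges $x$ for $z$, and we may reset.

If $k\le3$ and the link does nothing, we are done by \eqref{eq:few}. If $k\le3$ and the link merges two clusters, then $j\ge k+1$, and the weight is at most $(\frac54\cdot2^k+2)\Psi\le f(k+1)\Psi$. If $k=4$, then the step of $p$ is external. By \eqref{eq:fallback} and the absorption rule, $z$ is in her cluster after that step, so the link does nothing. By \eqref{eq:four}, we are then done if $j\ge5$.

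This leaves $k=j=4$, where $\frac45D\le13\Psi$. Instead of resetting, we choose partners so that $R\le12\Psi$. In the rest of this case, partners and clusters refer to the moment just after the step of $s$.

The step in which $u_3$ takes $y$ is external, so $u_3$ is not the partner of $y$. Thus $u_3$ is the partner of $x$, and $u_4$ is the partner of $y$. It follows that the last three steps merge exactly four distinct clusters, namely those of $p,x,y,e_4$. Let their values of $\rho$ be $\sigma_1,\sigma_2,\sigma_3,\sigma_4$, with sum $S$. The item $z$ lies in one of these clusters. Also $e_4\ne h$, since these items lie in different clusters.

Remove $p,q,r$ and the items $z,y,e_4$. Let $v$ be the partner of $e_4$, and give her the new partner $x$. If $z\ne h$, give the partner of $z$ the new partner $h$. By \eqref{eq:fallback}, this last pair has length at most $S+2\sigma_1\le3S$. All other pairs are unchanged. For $v$, the triangle inequality gives
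\begin{align*}
d(u_3,y)&\le d(u_3,h)\le d(u_3,x)+d(x,p)+d(p,h)\le\sigma_2+2\sigma_1,\\
d(u_4,e_4)&\le d(u_4,h)\le d(u_4,y)+d(y,u_3)+d(u_3,h)\le\sigma_3+2\sigma_2+4\sigma_1,\\
d(v,x)&\le\sigma_4+d(e_4,u_4)+\sigma_3+d(y,u_3)+\sigma_2\le\sigma_4+2\sigma_3+4\sigma_2+6\sigma_1\le6S .
\end{align*}
So we can put $\rho=\min\{6S,\Delta\}$ on the merged cluster. Then $R\le6R_1\le12\Psi$, and the weight is at most $f(4)\Psi$. This completes the proof of Lemma~\ref{lem:round}.\qed

\subsection{Summing over the rounds}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:truthful}, it remains to bound the cost of \textsc{StepAside}. Start with the $n$ pairs of an optimal matching as clusters, with $\rho$ and $\Delta$ equal to the length of the pair. This clustering has weight $\OPT$. Apply Lemma~\ref{lem:round} to each of the $m=\lfloor n/4\rfloor$ rounds. At most $n-1$ clusters are lost in total, and $f(j)=f(0)(5/4)^j$. So the weight after round $i$ satisfies
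\[
\Psi_i\le f(0)^i\,(5/4)^{n-1}\,\OPT .
\]

Each of the four pairs matched in round $i$ lies inside a cluster at the end of that round. The round therefore costs at most $4\cdot\frac54\Psi_i=5\Psi_i$. The final agents make at most three greedy steps. Each costs at most the current value of $D$ and at most doubles it, so together they cost at most $7\cdot\frac54\Psi_m$. Since $f(0)>5$, we have $\sum_{i\le m}f(0)^i\le\frac54f(0)^m$. The total cost is thus at most
\[
\left(\tfrac{25}4+\tfrac{35}4\right)f(0)^{n/4}\,(5/4)^{n-1}\,\OPT=12\cdot13^{n/4}\,\OPT .\qedhere
\]
\end{proof}

\section{Limits of the approach}\label{sec:limits}

The base in our analysis of \textsc{StepAside} cannot be lowered below $12^{1/4}>1.86$. To see this, repeat the example from the introduction. Suppose a round starts with a free item at $\eta$ and with $s$ at $\eta+L$. Put an item and the next agent at each of $\eta+2L$, $\eta+4L$, $\eta+8L$ and $\eta+16L$. The round ends with a free item at $\eta+4L$ and with the next agent at distance $12L$ from it. Starting from $L=1$ with $n=4m+1$, the last agent pays $12^m$, while $\OPT=1$.

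More generally, rounds of bounded size cannot give subexponential distortion.

\begin{proposition}\label{prop:groups}
Suppose the agents are divided into $m$ fixed nonempty groups, and the items given to each group depend only on the lists of that group and of earlier groups. If the mechanism is truthful, its distortion is at least $2^m-1$.
\end{proposition}

\begin{proof}
Assume that the distortion is finite. Choose an agent $u_i$ from group $i$ for each $i$, and choose items $e_1,\dots,e_m$. On the line, put $u_i$ at $2^{i-1}$, put $e_i$ at $2^i$ for $i<m$, and put $e_m$ at $0$. Break ties against $e_m$. Put each other agent together with a private item, at distance $2^m$ from all other points. Then $\OPT=1$. We may assume that all these other agents receive their private items, since otherwise the cost is at least $2^m$.

We show by induction that $u_i$ receives $e_i$ for $i<m$. Suppose this holds for $u_1,\dots,u_{i-1}$. These agents all rank the set $J=\{e_1,\dots,e_{i-1},e_m\}$ above all other items. Change the lists of $u_i,\dots,u_m$ so that $u_m$ also ranks $J$ above all other items, and $u_l$ ranks $e_l$ first for $i\le l<m$.

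The new lists are consistent with a $\{0,1\}$-valued metric in which $u_1,\dots,u_{i-1},u_m$ sit together with $J$, and every other agent sits alone with her first choice. In this metric $\OPT=0$, so the mechanism gives $e_i$ to $u_i$. Her item does not depend on later groups. She can therefore obtain $e_i$ in the original instance by changing only her own list. The items she prefers to $e_i$ there are taken by earlier agents, so truthfulness forces her to receive $e_i$.

Finally, $u_m$ receives $e_m$, and the cost is $\sum_{i=1}^m2^{i-1}=2^m-1$.
\end{proof}

In \textsc{StepAside}, agents influence each other through parts of their lists that do not affect their own items. This is also unavoidable. The proof is the standard monotonicity argument for non-bossy mechanisms (see \cite{Sve99}), and we include it for completeness.

\begin{proposition}
Every truthful non-bossy mechanism has distortion at least $2^n-1$.
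\end{proposition}

\begin{proof}
Let all agents submit the list $e_1,\dots,e_n$, and let $u_i$ be the agent who receives $e_i$. One agent at a time, replace these lists by those of the line instance above, with $m=n$. In her new list, $u_i$ ranks only items from $\{e_1,\dots,e_{i-1}\}$ above $e_i$. By truthfulness she keeps $e_i$ when her list changes. By non-bossiness, nobody else's item changes. The final matching costs $2^n-1$, while $\OPT=1$.
\end{proof}

\section{Discussion}

Serial Dictatorship is optimal among deterministic truthful mechanisms that are serializable, non-bossy or Pareto optimal. Theorem~\ref{thm:main} shows that a mechanism with none of these properties can do exponentially better. Our mechanism uses the lists of two agents to free an item, and then keeps that item away from both of them. This lets it act on what they report without rewarding them for reporting it.

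\begin{openproblem}
Is there a deterministic truthful mechanism with distortion $2^{o(n)}$, or even with polynomial distortion?
\end{openproblem}

By Proposition~\ref{prop:groups}, such a mechanism could not work through fixed groups of bounded size. An exponential lower bound, on the other hand, would have to have base below $2$, and would have to handle mechanisms that leave desirable items behind on purpose.

\begin{openproblem}
Can giving up Pareto optimality also help randomized ordinal mechanisms? In particular, is there a truthful-in-expectation ordinal mechanism with distortion $O(n^{1-\varepsilon})$ for some $\varepsilon>0$?
\end{openproblem}

\begin{thebibliography}{CFRF+16}

\bibitem[ACR23]{ACR23}
N.~Anari, M.~Charikar, and P.~Ramakrishnan.
Distortion in metric matching with ordinal preferences.
In \emph{EC}, 2023. arXiv:2305.12119.

\bibitem[AFSV21]{AFSV21}
E.~Anshelevich, A.~Filos-Ratsikas, N.~Shah, and A.~A. Voudouris.
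Distortion in social choice problems: The first 15 years and beyond.
In \emph{IJCAI}, 2021.

\bibitem[Bad20]{Bad20}
S.~Bade.
Random serial dictatorship: The one and only.
\emph{Mathematics of Operations Research}, 45(1), 2020.

\bibitem[CFRF+16]{CFRF+16}
I.~Caragiannis, A.~Filos-Ratsikas, S.~K.~S. Frederiksen, K.~A. Hansen, and Z.~Tan.
Truthful facility assignment with resource augmentation: An exact analysis of serial dictatorship.
In \emph{WINE}, 2016. arXiv:1602.08023.

\bibitem[CHH+26]{CHH+26}
M.~Charikar, A.~Haqi, J.~Hastings, Y.~Huang, and P.~Ramakrishnan.
Sublinear metric distortion for matching.
arXiv:2611.05777, 2026.

\bibitem[FGL+25]{FGL+25}
A.~Filos-Ratsikas, V.~Gkatzelis, M.~Latifian, E.~Rewinski, and A.~A. Voudouris.
Optimal metric distortion for matching on the line.
arXiv:2502.00149, 2025.

\bibitem[HO26]{HO26}
A.~Haqi and S.~Oveis Gharan.
On thin perfect matchings up to polylogarithmic factors.
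arXiv:2606.01330, 2026.

\bibitem[KP93]{KP93}
B.~Kalyanasundaram and K.~Pruhs.
Online weighted matching.
\emph{Journal of Algorithms}, 14(3), 1993.

\bibitem[SS81]{SS81}
M.~A. Satterthwaite and H.~Sonnenschein.
Strategy-proof allocation mechanisms at differentiable points.
\emph{Review of Economic Studies}, 48(4), 1981.

\bibitem[Sve99]{Sve99}
L.-G. Svensson.
Strategy-proof allocation of indivisible goods.
\emph{Social Choice and Welfare}, 16(4), 1999.

\end{thebibliography}

\end{document}
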